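\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PRW}{\textnormal{\textsc{PRW-Stationary}}}
\newcommand{\Iter}{\textnormal{\textsc{Iter}}}
\newcommand{\KKT}{\textnormal{\textsc{KKT}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
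\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{A Parity Dichotomy for Computing Stationary Points\\ of the Projection Robust Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection robust Wasserstein (PRW) distance is the largest Wasserstein distance between $k$-dimensional projections of two distributions on $\R^d$. It is defined by a nonconvex max-min problem over the Stiefel manifold. Existing algorithms, such as the Riemannian block coordinate descent method of Huang, Ma and Lai, find an $\epsilon$-stationary point in time polynomial in $1/\epsilon$. In this paper, we determine the complexity of this task when the data and $\epsilon$ are written in binary. For all fixed $d>k\ge5$, it is PLS-complete if $k(d-k)$ is odd and CLS-complete if $k(d-k)$ is even. The two cases are separated by the Euler characteristic of the Grassmann manifold. In particular, a polylogarithmic dependence on $1/\epsilon$ is impossible, even in fixed dimension, unless every problem in CLS can be solved in polynomial time. The proof rests on a universality theorem: on suitable regions, and up to shifting and scaling, every efficiently computable smooth function of a subspace is exponentially close to the PRW objective of two measures with polynomially many atoms. For all fixed $d>k\ge3$, this theorem also shows that computing the PRW distance is NP-hard, and that finding a stationary point no worse than a given initial point is PLS-complete.
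\end{abstract}

\section{Introduction}

The Wasserstein distance compares probability distributions through the geometry of the space they live on. In high dimension, estimating it takes a very large number of samples. Paty and Cuturi \cite{PC} and Niles-Weed and Rigollet \cite{NR} therefore proposed to compare two distributions on the $k$-dimensional subspace where they differ most. The result is the projection robust Wasserstein (PRW) distance.

Let $\mu=\sum_{i=1}^n r_i\delta_{x_i}$ and $\nu=\sum_{j=1}^n c_j\delta_{y_j}$ be probability measures on $\R^d$, and let $\Pi(\mu,\nu)$ be the set of transport plans between them. For a plan $\pi$ and a symmetric matrix $P$, put
\[
V_\pi=\sum_{i,j}\pi_{ij}(x_i-y_j)(x_i-y_j)^\top,\qquad f(P)=\min_{\pi\in\Pi(\mu,\nu)}\ip{V_\pi}{P}.
\]
With $\St(d,k)=\{U\in\R^{d\times k}:U^\top U=I\}$, the squared PRW distance is
\begin{equation}\label{eq:prw}
\mathcal P_k^2(\mu,\nu)=\max_{U\in\St(d,k)}f(UU^\top).
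\end{equation}
This problem is nonconvex, and algorithms for it aim at stationary points. Following \cite[Definition 4.1]{HML}, a pair $(\pi,U)\in\Pi(\mu,\nu)\times\St(d,k)$ is \emph{$\epsilon$-stationary} if
\begin{equation}\label{eq:stat}
\|2(I-UU^\top)V_\pi U\|_F\le\epsilon,\qquad \ip{V_\pi}{UU^\top}-f(UU^\top)\le\epsilon .
\end{equation}
We write $\PRW(d,k)$ for the problem of finding a rational $\epsilon$-stationary pair, given rational points, weights and $\epsilon>0$ in binary.

Lin et al.\ \cite{LFHCJ} gave a finite-time guarantee for \eqref{eq:prw} by combining Riemannian gradient ascent with Sinkhorn's algorithm. Huang, Ma and Lai \cite{HML} reached \eqref{eq:stat} in $O(\epsilon^{-3}\log n)$ iterations of their Riemannian block coordinate descent (RBCD) method, and Jiang and Liu \cite{JL} developed an augmented Lagrangian method. All these guarantees are polynomial in $1/\epsilon$. One might hope for much more. The inner problem is a transportation problem, which can be solved exactly in polynomial time. For a fixed plan, the outer problem is an eigenvalue problem. Moreover, for fixed $d$ there are only constantly many nonconvex variables. It is thus natural to ask whether $\PRW(d,k)$ can be solved in polynomial time.

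Known hardness results do not settle this. The NP-hardness results for the max-sliced distance \cite{WBX} and for optimization over the Grassmannian \cite{LLY} concern global optima in growing dimension. For general smooth functions, finding a KKT point in a square is CLS-complete \cite{FGHS}, and finding a stationary point in the plane is PLS-complete, even for periodic functions \cite{HZ}. Second-order versions are studied in \cite{KPP}. In these results the objective is given by an arbitrary program. Fearnley et al.\ \cite{QP} proved CLS-completeness for explicit quadratic programs, using a growing number of variables. To our knowledge, no hardness result was known for \eqref{eq:stat}, or for \eqref{eq:prw} in fixed dimension.

\paragraph{Our contributions.} We show that the structure of the PRW problem does not help at high accuracy.
\begin{enumerate}
\item We determine the complexity of $\PRW(d,k)$ for all fixed $d>k\ge5$. It is PLS-complete if $k(d-k)$ is odd, and CLS-complete if $k(d-k)$ is even (Theorem \ref{thm:main}). The hardness holds although every stationary point is accepted, including saddle points and minimizers.
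\item We prove that PRW objectives are universal for all fixed $d>k\ge3$ (Theorem \ref{thm:univ}). Take any compact set of projections that are all injective on a common three-dimensional subspace. On this set, up to shifting and scaling, polynomially many atoms reproduce any efficiently computable smooth function to exponential accuracy.
\item For all fixed $d>k\ge3$, we show that computing the PRW distance is NP-hard, and that finding a stationary point no worse than a given initial point is PLS-complete (Theorem \ref{thm:variant}). Both statements hold already in $\R^4$.
\end{enumerate}

{\bf Organization.} Section \ref{sec:prel} collects the background. Section \ref{sec:net} represents smooth functions by parametric network flows, and Section \ref{sec:geo} turns networks into PRW problems. Section \ref{sec:main} proves the dichotomy. Section \ref{sec:var} treats global values and ascent methods, and Section \ref{sec:con} concludes. Earlier ideas are credited where they are used.

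\section{Preliminaries on the Grassmannian and Total Search Problems}\label{sec:prel}

Throughout, $d>k$ are fixed. An object is \emph{fixed}, or \emph{constant}, if it does not depend on the input of the reduction under discussion. A number is \emph{computable} if the reduction can write it down in polynomial time, so it may be exponentially large or small. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $t_+=\max\{t,0\}$, and $\eb_1,\dots,\eb_d$ for the standard basis.

Let $\Sym$ be the space of symmetric $d\times d$ matrices, and let $\Gr=\{P\in\Sym:P^2=P,\ \Tr P=k\}$ be the Grassmannian, with its geodesic distance $\dist$. It has dimension $k(d-k)$. If $\nabla F(P)=V$, the Riemannian gradient of $F$ is
\[
\grad F(P)=PV(I-P)+(I-P)VP .
\]
For $P=UU^\top$, the first quantity in \eqref{eq:stat} is $\sqrt2\,\|\grad\ip{V_\pi}{\cdot}(P)\|$. We call $P$ $\epsilon$-stationary if it comes from an $\epsilon$-stationary pair.

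We allow instances in which $\mu$ and $\nu$ have any common total mass. Normalizing the mass multiplies $f$, $\pi$ and $\epsilon$ by the same factor, and splitting atoms makes the numbers of atoms equal. The \emph{second moment} of an instance is $\Sigma=\int\|x\|^2d\mu+\int\|y\|^2d\nu$.

\begin{lemma}[Growth near a stationary point]\label{lem:growth}
If $P$ is $\delta$-stationary and $P_t$ is a unit-speed geodesic from $P$, then $f(P_t)\le f(P)+\delta+\delta t+O(\Sigma t^2)$ for $t\ge0$.
\end{lemma}
\begin{proof}
We have $f(P_t)\le\ip{V_\pi}{P_t}$. At $t=0$ the right side is at most $f(P)+\delta$ and has derivative at most $\delta$. Its second derivative is $O(\|V_\pi\|)$, and $\|V_\pi\|\le\Tr V_\pi\le2\Sigma$.
\end{proof}

\begin{definition}[Efficient function]
A $C^1$ function $F$ on $\Gr$ or on a box is \emph{efficient} if two conditions hold. First, there is a computable bound $B\ge1$ on $|F|$, on its gradient, and on the Lipschitz constant of its gradient. Second, $F$ and its gradient can be evaluated to $b$ bits in time polynomial in $b$ and the input length.
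\end{definition}
An efficient function on $\Gr$ extends to one on $\Sym$, by composing it with the nearest-point projection and multiplying by a fixed cutoff.

PLS is the class of local search problems \cite{JPY}, and PPAD is the class of directed path-following problems \cite{Pap}. The class CLS of \cite{DP} equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. We use the following known results.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textnormal{(\cite{Mor}; see \cite[Definition 2.2]{HZ})} The following problem, \Iter, is PLS-complete. The input is a Boolean circuit $S:\{0,\dots,n_0\}\to\{0,\dots,n_0\}$ with $S(0)>0$. Call $v$ \emph{live} if $S(v)>v$. Find a live $v$ such that $S(v)$ is not live.
\item[(b)] \textnormal{(\cite{FGHS})} The following problem, \KKT, is CLS-hard. The input is $\epsilon_0>0$ and an efficient function $g$ on $[0,1]^2$, promised to have a $1$-Lipschitz gradient. Find $y\in[0,1]^2$ with $\|y-\Proj_{[0,1]^2}(y-\nabla g(y))\|\le\epsilon_0$.
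\item[(c)] \textnormal{(\cite[Section 8.3]{GH})} The following problem is in PPAD. The input is a directed graph on bit strings whose neighbor lists can be computed in polynomial time, and a vertex whose indegree and outdegree differ. Find another such vertex.
\end{enumerate}
\end{proposition}

\section{Representing Smooth Functions by Network Flows}\label{sec:net}

In this section we pass from a smooth function to a ReLU circuit, then to a convex quadratic program, and finally to a network.

A \emph{ReLU circuit} has an input $P\in\Sym$ and gates $g=1,2,\dots$. Gate $g$ outputs $z_g=(a_g)_+$, where $a_g$ is a rational affine function of $P$ and the earlier outputs. The output $a_{\rm out}$ of the circuit is also an affine function of $P$ and the $z_g$.

A \emph{$\tau$-run} at $P$ consists of numbers $z_g$ with $|z_g-(a_g)_+|\le\tau$, and slopes $\theta_g\in[0,1]$ with $\theta_g=1$ if $a_g>\tau$ and $\theta_g=0$ if $a_g<-\tau$. Here each $a_g$ is evaluated at the numbers of the run. Applying the chain rule with $\nabla z_g=\theta_g\nabla a_g$ gives a \emph{$\tau$-gradient} of the output, and of every intermediate quantity.

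We implement $\min\{u,v\}$ as $u-(u-v)_+$, and the maximum similarly. Its $\tau$-gradient is a convex combination of those of $u$ and $v$. If $|u-v|>\tau$, only the selected argument contributes.

The next two lemmas adapt the mesa construction and the backpropagation lemma of Fearnley et al.\ \cite{QP}. We need in addition that the quadratic program be diagonally dominant. The related idea of simulating ReLU circuits by resistors and diodes appears in \cite{SM}.

\begin{lemma}[Circuits with accurate gradients]\label{lem:circuit}
Given an efficient function $F$ on $\Sym$ and $\epsilon\in(0,1)$, one can compute a ReLU circuit and $\tau>0$ such that every $\tau$-gradient at every $P\in\Gr$ is within $\epsilon$ of $\nabla F(P)$.
\end{lemma}
\begin{proof}
It suffices to obtain error $O(\epsilon)$. Use the upper triangular entries of $P$ as coordinates $x\in[-1,1]^D$. Let $\Delta$ be a power of $1/2$ with $B\Delta/\epsilon$ below a sufficiently small constant. For each shift $s\in\{0,\Delta/2\}^D$, put
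\[
m_s(x)=\min_i\dist(x_i,s_i+\Delta\Z).
\]
Let $T_s$ be the first-order Taylor polynomial of $F$ at the center of the cell of the grid $s+\Delta\Z^D$ that contains $x$, with coefficients computed to accuracy $\Delta^2$. Then $|T_s(x)-F(x)|=O(B\Delta^2)$ and $\|\nabla T_s-\nabla F(x)\|=O(B\Delta)$. With $C$ a large constant, the circuit computes
\begin{equation}\label{eq:mesa}
\max_s\ \min\Big\{T_s(x)+\epsilon\, m_s(x),\ \ \frac{CB}{\Delta}\Big(m_s(x)-\frac{\Delta}{16}\Big)\Big\}.
\end{equation}

To compute $m_s$, start from $t=x_i-s_i+2\in[0,4]$, apply $t\mapsto\min\{t,R-t\}$ for $R=4,2,1,\dots,\Delta$, and minimize over $i$. Only minima are used, so every $\tau$-gradient of $m_s$ has norm at most $1$.

The subcircuit for $T_s$ needs to be correct only when $m_s(x)\ge\Delta/32$. Consider the threshold function $u\mapsto(32u/\Delta+\frac12)_+-(32u/\Delta-\frac12)_+$. For $|u|\ge\Delta/32$ it outputs the bit $\mathbf 1_{u>0}$, and its two slopes are equal, so its $\tau$-gradient is zero. With such thresholds we extract the binary index of the cell and evaluate a Boolean circuit for the bits of the coefficients of $T_s$. The product of a bit $b$ and $x_i$ is $(x_i-2+4b)_+-2b$. Every gate of this subcircuit has $|a_g|\ge1/2$. Its $\tau$-gradient is therefore exactly $\nabla T_s$ when $\tau$ is small.

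Some shift has $m_s(x)\ge\Delta/4$, and its term in \eqref{eq:mesa} is at least $F(x)+\epsilon\Delta/4-O(B\Delta^2)$. A term with $\Delta/32\le m_s(x)\le\Delta/8$ is at most $F(x)+\epsilon\Delta/8+O(B\Delta^2)$. A term with $m_s(x)<\Delta/32$ is at most $-CB/32$, whatever the subcircuit for $T_s$ returns. So every term with $m_s(x)\le\Delta/8$ is at least $\epsilon\Delta/16$ below the maximum. In each remaining term, the first argument of the minimum is smaller than the second by at least $1$.

In a $\tau$-run, each value differs from its exact value by at most $\tau$ times a computable factor. Hence a computable $\tau$ preserves all these margins. Every $\tau$-gradient is then a convex combination of vectors $\nabla T_s+\epsilon v_s$ with $\|v_s\|\le1$.
\end{proof}

\begin{lemma}[From circuits to quadratic programs]\label{lem:qp}
Given a ReLU circuit and $\tau>0$, one can compute a quadratic polynomial $E(P,\xi)$ with the following properties. Its Hessian in $\xi$ is strictly diagonally dominant with positive diagonal. The function $G(P)=-\min_{\xi\ge0}E(P,\xi)$ is efficient on $\Gr$. For each $P\in\Gr$, $\nabla G(P)$ is a $\tau$-gradient of the circuit at $P$.
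\end{lemma}
\begin{proof}
Let $M_{gh}$ be the coefficient of $z_h$ in $a_g$. After multiplying each gate by a small positive factor and decreasing $\tau$ accordingly, we may assume $\sum_h|M_{gh}|\le1/2$. Let $\omega_g=10^{-g}\omega$, where $\omega$ is chosen below. With $\xi=(z,z')$, define
\[
E=-a_{\rm out}+\sum_g\frac{\omega_g}{2}\Big[(z_g-a_g)^2+(z_g'+a_g)^2-a_g^2\Big].
\]
In each of the Hessian rows of $z_g$ and $z'_g$, the $g$-th summand contributes the diagonal entry $\omega_g$ and off-diagonal entries of total absolute value at most $\omega_g/2$. To each earlier row it contributes at most $2\omega_g$ in total. Since $\sum_{g>h}2\omega_g<\omega_h/2$, the Hessian is strictly diagonally dominant. The minimizer is thus unique, Lipschitz in $P$ with a computable constant, and can be found by convex quadratic programming. Hence $G$ is efficient, and $\nabla G=-\partial_PE$ at the minimizer.

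At the minimizer, $z'_g=(-a_g)_+$. The derivative of the $g$-th summand with respect to $a_g$ is then $\lambda_g=\omega_g((a_g)_+-z_g)$. Put
\[
\gamma_g=-\frac{\partial a_{\rm out}}{\partial z_g}+\sum_{h>g}M_{hg}\lambda_h .
\]
Optimality in $z_g$ gives $z_g=(a_g-\gamma_g/\omega_g)_+$. So $\lambda_g=\theta_g\gamma_g$, where $\theta_g\in[0,1]$ is the mean slope of $t\mapsto t_+$ between $a_g$ and $a_g-\gamma_g/\omega_g$. If $\gamma_g=0$, take any subgradient at $a_g$.

These recursions are the backward chain rule for $-a_{\rm out}$ with slopes $\theta_g$, and $\partial_PE=-\partial_Pa_{\rm out}+\sum_g\lambda_g\partial_Pa_g$ is its result. They also bound $|\gamma_g|$ by a computable number that does not depend on $\omega$. Choose $\omega$ so that $|\gamma_g|/\omega_g\le\tau$ for all $g$. Then $(z,\theta)$ is a $\tau$-run.
\end{proof}

A \emph{network} is a directed multigraph in which each arc $e$ has a rational capacity $w_e\in[0,1]$ and a rational matrix $L_e\in\Sym$ with $\|L_e\|\le1$. By linear programming duality, its value is
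\begin{equation}\label{eq:net}
N(P)=\max_{\substack{\phi\text{ a circulation}\\0\le\phi\le w}}\sum_e\phi_e\ip{L_e}{P}
=\min_p\sum_e w_e\big(p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)}+\ip{L_e}{P}\big)_+ .
\end{equation}
Shortest path distances in the residual graph give optimal potentials with $|p_v|\le\sum_e|\ip{L_e}{P}|$.

\begin{definition}[Representable function]
An efficient function $G$ on $\Gr$ is \emph{representable} if, for each $\delta>0$, one can compute a network and a number $c$ with $|G+N-c|\le\delta$ on $\Gr$, in time polynomial in the input length and $\log(1/\delta)$.
\end{definition}

The sum of two representable functions is representable, by taking the disjoint union of the networks. The next proof uses Gremban's double cover \cite{Gre}. It also approximates a square by repeated folding, in the spirit of Zadeh's networks \cite{Zad,DS} and of \cite{BN}.

\begin{lemma}[From quadratic programs to networks]\label{lem:net}
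For $G$ as in Lemma \ref{lem:qp}, there is a computable $\lambda_0>0$ such that $\lambda G$ is representable for every computable $\lambda\in(0,\lambda_0]$.
\end{lemma}
\begin{proof}
Since $\Tr P=k$, affine functions of $P$ are linear on $\Gr$. We denote such functions by $\ell$.

\emph{Step 1: a sum of squares.} By diagonal dominance and completing squares, $E$ is a positive combination of squares $(\xi_i\pm\xi_j)^2$ and $(\xi_i+\ell)^2$, plus a quadratic polynomial in $P$. Add to the latter a large multiple of $\|P\|^2-k$, which vanishes on $\Gr$. It then becomes a constant plus a positive combination of squares $\ell^2$.

\emph{Step 2: potential differences.} Introduce nodes $o$, $i^+$ and $i^-$, and set $\xi_i^+=p_{i^+}-p_o$ and $\xi_i^-=p_o-p_{i^-}$. Make the following replacements:
\begin{align*}
(\xi_i-\xi_j)^2&\ \to\ \tfrac12(\xi_i^+-\xi_j^+)^2+\tfrac12(\xi_i^--\xi_j^-)^2,\\
(\xi_i+\xi_j)^2&\ \to\ \tfrac12(\xi_i^++\xi_j^-)^2+\tfrac12(\xi_i^-+\xi_j^+)^2,\\
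(\xi_i+\ell)^2&\ \to\ \tfrac12(\xi_i^++\ell)^2+\tfrac12(\xi_i^-+\ell)^2 .
\end{align*}
Impose $\xi^\pm\ge0$. The new problem is convex and symmetric in $\xi^+$ and $\xi^-$. Hence it has the same value, attained when both equal the original minimizer. Up to an additive constant, its objective is $\sum_\iota\alpha_\iota t_\iota^2$, where $\alpha_\iota>0$ and each $t_\iota$ has the form $p_a-p_b+\ell$, possibly with $a=b$. Each constraint can be expressed in \eqref{eq:net} by an arc of infinite capacity. Choose a computable $R$ such that $|t_\iota|<R/2$ at the minimizer, for all $\iota$ and all $P\in\Gr$.

\emph{Step 3: folding.} Let $R_j=2^{j-J}R$ for $0\le j\le J$, and define
\[
\psi_0(t)=R_0|t|,\qquad \psi_j(t)=\min_{t'\ge|t|}\big\{\psi_{j-1}(t'-R_{j-1})+2R_{j-1}t'-R_{j-1}^2\big\}.
\]
We claim that $\psi_j$ is the piecewise linear interpolant of $t^2$ at the multiples of $R_0$ in $[-R_j,R_j]$, with its outer pieces continued linearly. Indeed, by induction the expression in braces is this interpolant for $t'\ge0$. It is increasing there, so the minimum is attained at $t'=|t|$.

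For $t=p_a-p_b+\ell$, introduce two new nodes with the constraints
\[
p_{a'}\ge\max\{p_a+\ell,\,p_b\},\qquad p_{b'}\le\min\{p_a+\ell,\,p_b\}.
\]
Then $t'=p_{a'}-p_{b'}$ ranges over $[|t|,\infty)$, and $2R_{j-1}t'=2R_{j-1}(t')_+$ is the term of one arc. Also, $\psi_0$ is given by two arcs. Thus $\psi_J(t)$ has the form \eqref{eq:net} up to an additive constant. It uses $O(J)$ arcs, and its finite capacities sum to at most $2R$.

Replace each $t_\iota^2$ by $\psi_J(t_\iota)$. The minimum increases by at most $R_0^2\sum_\iota\alpha_\iota$, which is at most $\delta$ for a polynomially bounded $J$. To see that it does not decrease, note that $\psi_J$ dominates the convex function that equals $t^2$ on $[-R/2,R/2]$ and is continued by its tangents. With that function in place of the squares, the old minimizer is still a local minimizer, hence a global one.

\emph{Step 4: normalization.} The constraints are feasible, so no directed cycle of infinite-capacity arcs has positive gain. Hence some optimal circulation is a sum of cycles that each contain a finite-capacity arc. We may therefore replace each infinite capacity by the sum of the finite ones. All capacities and all $\|L_e\|$ now have a computable bound that does not depend on $\delta$. Dividing both by this bound completes the proof.
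\end{proof}

\section{Realizing Networks as PRW Problems}\label{sec:geo}

The costs in a PRW problem cannot be chosen freely, since they are squared distances in a $k$-dimensional projection. We therefore draw the network in space and lay atoms along its arcs. Any drawing degenerates under some projections. We control this effect by averaging many drawings, and for that we first need a way to add objectives.

For finitely supported measures $\mu,\nu$ of arbitrary masses $|\mu|,|\nu|$, let $f_{\mu,\nu}$ be the objective of the instance $(\mu+|\nu|\delta_0,\ \nu+|\mu|\delta_0)$. Expanding the square gives
\begin{equation}\label{eq:partial}
f_{\mu,\nu}(P)=\int\|Px\|^2d\mu+\int\|Py\|^2d\nu-2\max_\pi\int x^\top Py\,d\pi,
\end{equation}
where $\pi$ ranges over nonnegative measures with marginals at most $\mu$ and $\nu$.

\begin{lemma}[Adding objectives]\label{lem:add}
Given pairs $(\mu_j,\nu_j)$ and $\delta>0$, one can compute a pair $(\mu,\nu)$ with $|f_{\mu,\nu}-\sum_jf_{\mu_j,\nu_j}|\le\delta$ on $\Gr$. Its second moment is the sum of the given second moments.
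\end{lemma}
\begin{proof}
Let $R$ bound the norms of all points, and let $K\ge1$. Multiply the points of the $j$-th pair by $K^j$ and its masses by $K^{-2j}$. This preserves both \eqref{eq:partial} and the second moment. Let $(\mu,\nu)$ be the sum of the rescaled pairs.

The maximum in \eqref{eq:partial} for the sum is at least the sum of the individual maxima. It can exceed that sum only through mass moved between different pairs. The mass moved between pair $j$ and earlier pairs is at most $K^{-2j}(|\mu_j|+|\nu_j|)$, and on it $|x^\top Py|\le K^{2j-1}R^2$. The total error is thus at most $2R^2K^{-1}\sum_j(|\mu_j|+|\nu_j|)$, which is at most $\delta$ for a computable $K$.
\end{proof}

Now take a network. Subdividing each arc into three preserves its value, so we may assume that it has no loops and that any two nodes are joined by at most one arc. Let $m\ge2$ bound the numbers of nodes and arcs. In this section, $a\lesssim b$ means $a\le m^{O(1)}b$. Place node $v\in\{1,\dots,m\}$ at $(v,v^2,v^3)\in\R^3$, and let $b_e\in\R^3$ be the vector from the tail of $e$ to its head.

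For a matrix $A\in\R^{d\times3}$ and a square integer $\kappa\ge4$, call $A$ \emph{good for} $P\in\Gr$ if
\begin{equation}\label{eq:good}
\sigma_{\min}(PA)\ge\kappa^{-1}\qquad\text{and}\qquad\|PAb_e\|\ge\kappa^{-1/2}\ \text{ for every arc }e .
\end{equation}

\begin{lemma}[One drawing]\label{lem:draw}
Let $A$ be rational with $\|A\|\le1$, and let $\delta\in(0,1)$. In time polynomial in the input length, $\kappa$ and $\log(1/\delta)$, one can compute a pair $(\mu,\nu)$ and $Q\in\Sym$ such that $f_A:=f_{\mu,\nu}-\ip{Q}{\cdot}$ has the following properties.
\begin{enumerate}
\item[(a)] $f_A\le-N$ on $\Gr$.
\item[(b)] $f_A(P)\ge-N(P)-\delta$ if $A$ is good for $P$.
\item[(c)] The Lipschitz constant of $f_A$ on $\Gr$ is $\lesssim\kappa^2\log(\kappa/\delta)$. Moreover, $\|Q\|\lesssim\kappa$ and $\Sigma\lesssim\kappa^3\log(\kappa/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the segments.} Draw each arc as a segment in $\R^3$, parametrized by $t\in[0,1]$. Divide it into a middle third and two closed end thirds. The nodes are integer points, no three are collinear, and no four are coplanar. Hence there is $\gamma\gtrsim1$ with the following two properties.
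\begin{enumerate}
\item[(G1)] The point with parameter $t$ on a segment is at distance at least $\gamma\min\{t,1-t\}$ from every other segment.
\item[(G2)] Two points on different segments are at distance at least $\gamma/3$, unless both lie in end thirds at a common node. Every segment is at distance at least $\gamma/3$ from the origin.
\end{enumerate}
Take a large integer constant $C_1$, then a much larger one $C_2$, and put
\[
q=\kappa m^{C_1},\qquad h=\frac1{6dq},\qquad \varrho=m^{-C_2},\qquad\sigma=\varrho\kappa^{-3/2},\qquad\zeta=4q\sigma^2 .
\]
Divide each middle third into $2dq$ \emph{steps} of parameter length $h$. Divide each end third at the parameter distances $\frac13(1-3h)^j$ from its node, for $0\le j\le J$. The step that touches the node is called \emph{terminal}. Choose $J\lesssim\kappa\log(\kappa/\delta)$ so that its parameter length $t_*$ satisfies $t_*\le h$ and $2m\,t_*^2\max_e\|b_e\|^2\le\zeta\delta$.

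A nonterminal step with midpoint $t$ has parameter length at most $4h\min\{t,1-t\}$. Its two neighbors on the segment are at least half as long as it is.

\emph{Step 2: the measures.} Map the division points into $\R^d$ by $A$, and call the images \emph{vertices}. Each node gives one vertex, which is shared by its arcs. Number the vertices of the middle third of $e$ by $0,\dots,2dq$, from tail to head. For $l=1,\dots,dq$, let $i\in\{1,\dots,d\}$ be congruent to $l$ modulo $d$, and move vertex $2l-1$ by $\sigma\eb_i$.

For a step of $e$ from vertex $x$ to vertex $x'$, put $y=\frac12(x+x')+\Delta$. Here $\Delta=\sigma L_e\eb_i$ for the step entering vertex $2l-1$, $\Delta=-\sigma L_e\eb_i$ for the step leaving it, and $\Delta=0$ in the end thirds. The step contributes mass $w_e/\zeta$ at $x$ to $\mu$, and the same mass at $y$ to $\nu$. Let
\[
Q=\sum_{\rm steps}\frac{w_e}{\zeta}(x-y)(x-y)^\top .
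\]

Define the gain of a step by $\Gamma=\|P(x-y)\|^2-\|P(x'-y)\|^2=2(x'-x)^\top P\Delta$. It is zero in the end thirds. For the two steps at a moved vertex it is
\begin{equation}\label{eq:gain}
\Gamma=\pm2\sigma h\,(Ab_e)^\top PL_e\eb_i+2\sigma^2\eb_i^\top PL_e\eb_i .
\end{equation}
The gains along $e$ therefore sum to $4q\sigma^2\Tr(PL_e)=\zeta\ip{L_e}{P}$.

\emph{Step 3: proof of (a).} Let $\phi$ be an optimal circulation. In each step of $e$, send $(w_e-\phi_e)/\zeta$ from $x$ to $y$, and $\phi_e/\zeta$ from $x'$ to $y$. By flow conservation this is a plan from $\mu$ to $\nu$. Its cost is $\ip{Q}{P}-N(P)$.

\emph{Step 4: proof of (b).} In this step the factors hidden in $\lesssim$ do not depend on $C_2$. Let $p$ be optimal in \eqref{eq:net} with $|p_v|\lesssim1$, and let $t_e=p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)}+\ip{L_e}{P}$. Define a potential $u$ on the vertices and the origin as follows. Put $u(0)=0$, and $u=\zeta p_v$ on the end thirds at $v$. On every step of the middle third of $e$, require
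\[
\Gamma+u(x')-u(x)=\frac{\zeta t_e}{2dq}.
\]
These requirements are consistent because the gains sum to $\zeta\ip{L_e}{P}$.

Write $\ell_e=h\|PAb_e\|$. By \eqref{eq:good}, $\sigma\lesssim\varrho\ell_e$. By \eqref{eq:gain}, we can write $u=u_1+u_2$ with the following bounds. The part $u_2$ vanishes except at moved vertices, and $|u_2|\le2\sigma\ell_e$ on $e$. The part $u_1$ is constant on end thirds and changes by $\lesssim\sigma^2$ in each middle step, so $|u_1|\lesssim\zeta$.

Consider a step $(x,x',y)$ of $e$, and let $x''\ne x,x'$ be a vertex or the origin. We claim that
\begin{equation}\label{eq:key}
\|P(x''-y)\|^2-u(x'')\ \ge\ \|P(x-y)\|^2-u(x),
\end{equation}
up to an error of at most $t_*^2\|b_e\|^2$ if the step is terminal. Let $r$ be the projected distance from $x''$ to the midpoint of the step, and let $\ell\le\ell_e$ be the projected length of the step. Both are measured before any point is moved.

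Suppose first that the step and $x''$ lie in end thirds at a common node. Then none of the points is moved, and $u(x'')=u(x)$. So \eqref{eq:key} reads $r^2\ge\ell^2/4$. For a terminal step this holds up to the stated error. For a nonterminal step we even have $r\ge\ell$. On the same segment, this follows from the lengths of the neighboring steps. On another segment, it follows from (G1), \eqref{eq:good} and $4h\|b_e\|\le\gamma/\kappa$.

In all other cases we show that $r\ge\ell_e$ and $|u(x'')-u(x)|\lesssim\varrho r^2$.
\begin{itemize}
\item Let $x''$ be on the segment $e$. A full step of parameter length $h$ separates $x''$ from the midpoint, so $r\ge\ell_e$. At most $2r/\ell_e$ middle steps lie between $x$ and $x''$. Hence $|u(x'')-u(x)|\lesssim\sigma^2r/\ell_e+\sigma\ell_e\lesssim\varrho r^2$.
\item Otherwise, (G2) and \eqref{eq:good} give $r\ge\gamma/(3\kappa)\ge\ell_e$. At every vertex, $|u|\lesssim\zeta+\sigma h\lesssim\varrho\kappa^{-2}\lesssim\varrho r^2$.
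\end{itemize}
For large $C_2$ we thus have $\sigma\le r/100$ and $|u(x'')-u(x)|\le r^2/2$. Each vertex moves by at most $\sigma$, and $y$ is within $2\sigma$ of the original midpoint. Therefore
\[
\|P(x''-y)\|^2-\|P(x-y)\|^2\ge(r-3\sigma)^2-(r/2+3\sigma)^2\ge r^2/2,
\]
which proves \eqref{eq:key}. The bound $|u|\lesssim\varrho\kappa^{-2}$ also gives $u(x)\le\|Px\|^2$ at every vertex.

Let $u^*(y)$ be the minimum of $\|P(x''-y)\|^2-u(x'')$ as $x''$ ranges over all vertices and the origin. We have shown that $u^*(0)=0$. We have also shown that, up to the terminal error, the minimum for the point $y$ of a step is attained at $x$ or $x'$. There it equals
\[
\|P(x-y)\|^2-u(x)-\big(\Gamma+u(x')-u(x)\big)_+ .
\]
There are at most $2m$ terminal steps, each of mass at most $1/\zeta$. Weak duality now gives
\[
f_{\mu,\nu}(P)\ge\int u\,d\mu+\int u^*d\nu\ge\ip{Q}{P}-\sum_ew_e(t_e)_+-\delta=\ip{Q}{P}-N(P)-\delta .
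\]

\emph{Step 5: proof of (c).} With $C_2$ fixed, $\zeta\gtrsim\kappa^{-2}$. There are $\lesssim\kappa\log(\kappa/\delta)$ steps, so the total mass is $\lesssim\kappa^3\log(\kappa/\delta)$. All points have norm $\lesssim1$, which gives the bound on $\Sigma$. Each step has parameter length at most $h$, and $\sigma\lesssim h$, so $\Tr Q\lesssim h/\zeta\lesssim\kappa$. The zero circulation shows that $f_{\mu,\nu}\le\Tr Q$ on $\Gr$. If $\pi$ is optimal at $P$, the Cauchy--Schwarz inequality gives
\[
\|V_\pi P\|\le\int\|x-y\|\,\|P(x-y)\|\,d\pi\lesssim\sqrt{|\pi|\,f_{\mu,\nu}(P)}\lesssim\kappa^2\log(\kappa/\delta).
\]
So $f_{\mu,\nu}$ is a minimum of finitely many linear functions whose Riemannian gradients obey this bound wherever they are active. This proves the Lipschitz bound.
\end{proof}

Call a compact set $\K\subset\Gr$ \emph{transversal} if there is $A_0\in\R^{d\times3}$ such that $PA_0$ has rank $3$ for every $P\in\K$. When $k\ge3$, every point of $\Gr$ has a transversal neighborhood.

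\begin{lemma}[Averaging the drawings]\label{lem:avg}
Fix a transversal set $\K$ and $\eta>0$. Given a network and $\delta\in(0,1)$, one can compute an instance and a number $c$ with the following properties. The second moment is polynomial in $m$ and $\log(1/\delta)$, and the error $\mathcal E=f+N-c$ satisfies:
\begin{enumerate}
\item[(a)] $\mathcal E\le\delta$ on $\Gr$, and $|\mathcal E|\le\delta$ on $\K$.
\item[(b)] If $k\ge5$, then $|\mathcal E(P)-\mathcal E(P')|\le\delta+\eta\dist(P,P')$ for all $P,P'\in\Gr$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to obtain $O(\delta)$ in place of $\delta$. Rescale $A_0$, and fix a rational cube of matrices around it on which $\|A\|\le1$ and $\sigma_{\min}(PA)$ is bounded below uniformly over $P\in\K$. For large $\kappa$, every $A$ in the cube is good for every $P\in\K$. Divide the cube into polynomially many congruent subcubes of diameter at most $1/(\kappa\max_e\|b_e\|)$, and let $\mathcal A$ be the set of their centers.

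We realize the average of $f_A$ over $A\in\mathcal A$. If $\beta=O(\|Q\|)$ is large enough, then $\beta I-Q$ is diagonally dominant. It is then the second moment matrix of a measure $\mu'$ supported on the points $\eb_i$ and $\eb_i\pm\eb_j$, and $f_{\mu',0}=\beta k-\ip{Q}{\cdot}$ on $\Gr$. Apply Lemma \ref{lem:add} to these pairs and to the pairs of Lemma \ref{lem:draw}, with all masses divided by $|\mathcal A|$. The resulting objective is within $\delta$ of $c+|\mathcal A|^{-1}\sum_Af_A$, for a computable $c$. This proves (a).

For (b), fix $P=UU^\top$ and let $A$ be uniform in the cube. The $k\times3$ matrix $U^\top A$ has bounded support and bounded density, uniformly in $U$. Since $\|b_e\|\ge1$, we have $\Pr(\|PAb_e\|\le t)=O(t^k)$. If $\sigma_{\min}(PA)\le t$, then some column of $U^\top A$ is within $\sqrt3\,t$ of the span of the other two. This has probability $O(t^{k-2})$.

If the center of a subcube violates \eqref{eq:good}, the whole subcube violates it with doubled thresholds. For $k\ge5$, the fraction of $\mathcal A$ that is not good for $P$ is therefore
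\[
\lesssim\kappa^{-(k-2)}+\kappa^{-k/2}\lesssim\kappa^{-5/2}.
\]
If $A$ is good for both $P$ and $P'$, the values of $f_A+N$ at these points differ by at most $\delta$. For the other $A$, use Lemma \ref{lem:draw}(c) and the fact that $N$ is $m$-Lipschitz. Their total contribution to the difference is $\lesssim\kappa^{-1/2}\log(\kappa/\delta)\dist(P,P')$. This is at most $\eta\dist(P,P')$ for some $\kappa$ polynomial in $m$ and $\log(1/\delta)$.
\end{proof}

\begin{lemma}[Transfer of stationarity]\label{lem:transfer}
Fix a transversal set $\K$, a compact subset $\K'$ of its interior, and $\eta>0$. Given a representable $G$ and $\epsilon>0$, one can compute an instance and numbers $c$ and $\delta\in(0,\epsilon]$ such that:
\begin{enumerate}
\item[(a)] $f\le c+G+\epsilon$ on $\Gr$, and $|f-c-G|\le\epsilon$ on $\K$.
\item[(b)] Every $\delta$-stationary $P\in\K'$ has $\|\grad G(P)\|\le\epsilon$.
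\item[(c)] If $k\ge5$, every $\delta$-stationary $P\in\Gr$ has $\|\grad G(P)\|\le\eta+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:avg} to a network that represents $G$ within $\delta$. Then (a) holds if $2\delta\le\epsilon$.

Let $P$ be $\delta$-stationary, and follow the geodesic in the direction of $\grad G(P)$ for length $t=\sqrt\delta$. Then $G$ increases by at least $t\|\grad G(P)\|-O(Bt^2)$, where $B$ is the bound attached to $G$. If $P\in\K'$ and $\delta$ is small, the geodesic stays in $\K$, so $f-G$ changes by $O(\delta)$. For arbitrary $P$ and $k\ge5$, it changes by at most $O(\delta)+\eta t$. Comparing with Lemma \ref{lem:growth} gives
\[
\|\grad G(P)\|\le O\big((B+\Sigma)\sqrt\delta\big)
\]
in the first case, and the same bound plus $\eta$ in the second. Since $\Sigma$ is polynomial in the input length and $\log(1/\delta)$, a computable $\delta$ makes the right side at most $\epsilon$.
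\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
Fix $d>k\ge3$, a transversal set $\K$, and a compact subset $\K'$ of its interior. Given an efficient function $F$ on $\Gr$ and $\epsilon\in(0,1)$, one can compute in polynomial time a PRW instance and numbers $c$, $\lambda>0$ and $\delta\in(0,\lambda\epsilon]$ such that
\[
\frac{f-c}{\lambda}\le F+\epsilon\ \text{ on }\Gr,\qquad\Big|\frac{f-c}{\lambda}-F\Big|\le\epsilon\ \text{ on }\K .
\]
Moreover, every $\delta$-stationary $P\in\K'$ has $\|\grad F(P)\|\le\epsilon$.
\end{theorem}
\begin{proof}
Let $\epsilon'$ be a small constant multiple of $\epsilon$. Lemmas \ref{lem:circuit} and \ref{lem:qp} give $G$ with $\|\nabla G-\nabla F\|\le\epsilon'$ on $\Gr$. Since $\Gr$ is compact and connected, $G-F$ is within $O(\epsilon')$ of a computable constant. Lemma \ref{lem:net} gives $\lambda$ such that $\lambda G$ is representable. Apply Lemma \ref{lem:transfer} to $\lambda G$ with accuracy $\lambda\epsilon'$.
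\end{proof}

\section{Complexity Analysis}\label{sec:main}

We call the case in which $k(d-k)$ is even the \emph{even case}. In the \emph{odd case}, $k$ is odd and $d$ is even. The standard count of Schubert cells shows that the Euler characteristic $\chi(\Gr)$ is $\binom{\lfloor d/2\rfloor}{\lfloor k/2\rfloor}$ in the even case and $0$ in the odd case.

We start with the upper bounds. The use of the Euler characteristic follows the treatment of the hairy ball theorem by Goldberg and Hollender \cite{GH}.

\begin{lemma}[Membership]\label{lem:member}
For all fixed $d>k\ge1$, $\PRW(d,k)$ is in PLS. In the even case it is also in PPAD.
\end{lemma}
\begin{proof}
Let $f_\epsilon(P)=\min_\pi\{\ip{V_\pi}{P}+\frac\epsilon2\|\pi\|^2\}$. For probability measures, $f\le f_\epsilon\le f+\epsilon/2$. The minimizer $\pi(P)$ is unique and Lipschitz in $P$ with a computable constant. For rational $P$, it can be computed exactly by convex quadratic programming. So $f_\epsilon$ is efficient, with gradient $V_{\pi(P)}$. If $P=UU^\top$ and $\|\grad f_\epsilon(P)\|\le\epsilon/2$, then $(\pi(P),U)$ is $\epsilon$-stationary.

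Every $k$-dimensional subspace is spanned by the first $k$ columns of a product of $k$ Householder reflections. Rounding the reflection vectors to $b$ bits gives a rational point of $\St(d,k)$ and moves $P$ by $O(2^{-b})$. Take these points as the states of a local search with objective $f_\epsilon$. If $\|\grad f_\epsilon\|>\epsilon/2$, a gradient step of computable length increases $f_\epsilon$ by a computable positive amount. For a polynomially large $b$, rounding loses at most half of this increase. Thus every local optimum is a solution, and the problem is in PLS.

Now assume $\chi(\Gr)\ne0$. Identify $\Sym$ with $\R^D$. Let $\mathcal R$ be the nearest-point projection from a tubular neighborhood onto $\Gr$. Fix a finite union $\Omega$ of dyadic cubes inside this neighborhood, with $\Gr$ in its interior. The field $Y_0(x)=x-\mathcal R(x)$ has norm at least some constant $c_0>0$ on $\partial\Omega$. By the Poincar\'e--Hopf theorem, its degree on $\Omega$ is $\chi(\Gr)$ \cite[\S6]{Mil}. Put
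\[
Y_1(x)=Y_0(x)+\beta\grad f_\epsilon(\mathcal R(x)),
\]
where the computable number $\beta>0$ makes the second term shorter than $c_0/4$. The two terms are orthogonal. So an approximate zero $x$ of $Y_1$ yields a solution, after rounding $\mathcal R(x)$ as above.

Fix a rational map $\hat Y_0$ within $c_0/4$ of $Y_0$ that is piecewise linear on a fixed dyadic Freudenthal triangulation of $\Omega$. Take an exponentially small dyadic $\Delta$, and the Freudenthal triangulation of $\Omega\times[0,\Delta]$ with grid size $\Delta$. Its bottom refines the fixed triangulation. Label the bottom vertices by $\hat Y_0$ and the top vertices by accurate rational approximations of $Y_1$, and interpolate linearly. The resulting map has no zero on $\partial\Omega\times[0,\Delta]$.

For infinitesimal $\iota>0$, the preimage of $(\iota,\iota^2,\dots,\iota^D)$ is a disjoint union of oriented paths and cycles. Successors and predecessors along them are computed by lexicographic pivoting and a determinant sign \cite{ES}. The path ends on the bottom are the solutions of $\hat Y_0=(\iota,\dots,\iota^D)$. There are constantly many, and they can be listed from the fixed triangulation. The numbers of sources and sinks among them differ by $|\chi(\Gr)|\ne0$.

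Merge these ends into one vertex, which is then unbalanced. Every other unbalanced vertex is a path end on the top, and so gives an approximate zero of $Y_1$. Proposition \ref{prop:known}(c) completes the proof.
\end{proof}

For the lower bounds we need two model functions whose stationary points are hard to find. The first lives on the plane.

\begin{lemma}[A hard function on the plane]\label{lem:plane}
Given an instance of \KKT, one can construct a function $H$ on $\R^2$, efficient on boxes of computable size, with the following properties. The gradient of $H(z)-\|z\|^2$ has norm at most $3$. Any $z$ with $\|\nabla H(z)\|\le\epsilon_0/2$ yields a solution in polynomial time.
\end{lemma}
\begin{proof}
Take the Moreau envelope $H(z)=\min_{y\in[0,1]^2}\{\|z-y\|^2+g(y)\}$. The inner problem is $1$-strongly convex with a $3$-Lipschitz gradient. Its minimizer $y(z)$ is therefore Lipschitz in $z$, and projected gradient descent finds it at a linear rate. We have $\nabla H(z)=2z-2y(z)$, which gives the first property. The optimality condition is $y=\Proj_{[0,1]^2}(y-\nabla g(y)+\nabla H(z))$. So the residual in Proposition \ref{prop:known}(b) is at most $\|\nabla H(z)\|$ at $y(z)$, and an accurate approximation of $y(z)$ is a solution.
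\end{proof}

The second model lives on a cylinder or a M\"obius strip. It is based on the labyrinths of \cite{FGHS,HZ}. We think of the angular coordinate as time, and of $H(t,\cdot)$ as a landscape in which every critical value keeps falling, except when a solution of \Iter{} is met.

\begin{lemma}[A hard function on the cylinder]\label{lem:cyl}
Given an instance of \Iter, one can construct a computable $T$ and a function $H$ on $[0,T]\times\R$, efficient on boxes of computable size, such that:
\begin{enumerate}
\item[(a)] $H(0,z)=H(T,z)=z^2$, and $\partial_tH$ equals the same constant at $t=0$ and $t=T$.
\item[(b)] $H(t,z)-z^2$ and its gradient are bounded by a computable number.
\item[(c)] Any $(t,z)$ with $\|\nabla H(t,z)\|\le1$ yields a solution in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, continued by $0$ on the left and $1$ on the right. For $a\le b$, define the \emph{well} $\beta_{a,b}(z)=\psi(z-a+2)-\psi(z-b-1)$. It equals $1$ on $[a-1,b+1]$ and vanishes outside $[a-2,b+2]$. The wells $\beta_y:=\beta_{4y,4y}$, for $y=0,\dots,n_0$, have nonoverlapping supports.

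For $0\le v\le n_0$ and $0\le x\le n_0+1$, define the depths
\[
D^{v,x}(y)=\begin{cases}y+1&\text{if $y>v$ and $y$ is live},\\ v+1&\text{otherwise, if $v$ is live, $x<S(v)$ and $y=\max\{v,x\}$},\\0&\text{otherwise},\end{cases}
\]
and put $Y^{v,x}=\sum_yD^{v,x}(y)\beta_y$. Thus, as $x$ grows, the well of $v$ travels toward $S(v)$. We have $Y^{0,0}\ge\beta_0$, $Y^{v,n_0+1}=Y^{v+1,0}$ and $Y^{n_0,n_0+1}=0$. Set
\[
T=2+2(n_0+1)^2,\qquad K=100(n_0+1)T,\qquad H(t,z)=z^2+K\big(1-t/T-Y(t,z)\big),
\]
where $Y$ is defined below. On each unit interval $[j,j+1]$ we use $\psi(t-j)$ as the interpolation parameter, so $\partial_tY=0$ at integer times.

On $[0,1]$, interpolate linearly from the constant $1$ to $\beta_0$. On $[1,2]$, interpolate from $\beta_0$ to $Y^{0,0}$. Then go through the pairs $(v,x)\in\{0,\dots,n_0\}^2$ in lexicographic order, using two unit intervals to pass from $Y^{v,x}$ to $Y^{v,x+1}$. There are two kinds of transition.
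\begin{itemize}
\item If no depth decreases, interpolate linearly in the first interval and stay constant in the second.
\item Otherwise, the depth at $x$ drops from $v+1$ to $0$. The depth at $x+1$ changes to some $D'$ that is at least its old value, and no other depth changes. In the first interval, interpolate linearly to the function in which the wells at $x$ and $x+1$ are replaced by $D'\beta_{4x,4x+4}$. In the second, \emph{slide} the left wall: use $D'\beta_{a,4x+4}$ with $a=4x+4\psi(t-j)$.
\end{itemize}
In a transition of the second kind, $D'\ge v+1$ unless $x+1=S(v)$ and $S(v)$ is not live. In that \emph{exceptional} case, $v$ solves \Iter. Evaluating $H$ takes constantly many calls to $S$, so $H$ is efficient. Properties (a) and (b) follow from the construction.

For (c), suppose that $|\partial_zH|\le1$ and that $t$ is not in an exceptional transition. We show that $-K\partial_tY\le6(8n_0+1)$.
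\begin{itemize}
\item On $[0,1]$, the terms $2z$ and $-K\partial_zY$ never have opposite signs, so $|z|\le1/2$. There $\beta_0=1$, and hence $\partial_tY=0$.
\item In every later linear interpolation, $\partial_tY\ge0$.
\item During a slide, $\partial_tY$ vanishes except on the moving wall. There $z\le4n_0$ and $\partial_tY=-a'(t)\partial_zY$, with $0\le a'\le6$. Hence $-K\partial_tY=a'(t)(2z-\partial_zH)\le6(8n_0+1)$.
\end{itemize}
It follows that $\partial_tH=-K/T-K\partial_tY<-1$. So if $\|\nabla H(t,z)\|\le1$, then $t$ lies in an exceptional transition. From an approximation of $t$ we find $v$ by testing the nearby transitions.
\end{proof}

We must also make sure that there are no easy stationary points elsewhere on $\Gr$. To this end we construct a fixed function that is flat near finitely many points or circles, and has a large gradient away from them.

Let $\Pi_i$ be the projection onto the first $i$ coordinates, and let $s_i(P)=\ip{\Pi_i}{P}$. Using $P_{aa}=\sum_bP_{ab}^2$, we obtain for $i\le j$
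\begin{equation}\label{eq:pos}
\ip{\grad s_i}{\grad s_j}=2\Tr\big(\Pi_iP\Pi_j(I-P)\big)=2\sum_{a\le i,\ b>j}P_{ab}^2\ \ge0 .
\end{equation}
In particular, $\grad s_i$ vanishes only if $P$ commutes with $\Pi_i$, and then $s_i(P)\in\Z$.

In the even case, call every index $i\le d$ \emph{relevant}. In the odd case, call every even index relevant. Call an odd index $j$ relevant at $P$ if, for some even $i<j$, $s_i(P)$ is within $1/4$ of an odd integer. Define
\[
\CC=\{P\in\Gr: s_i(P)\in\Z\text{ for every $i$ relevant at $P$}\}.
\]

In the even case, $\CC$ is the finite set of coordinate projections. In the odd case, let $P\in\CC$, and let $p+1$ be the first even index for which $s_{p+1}(P)$ is odd. It exists because $s_d=k$. Each earlier pair $P_{2l-1,2l-1},P_{2l,2l}$ has an even sum, and each later diagonal entry is an integer. So all diagonal entries outside the block $\{p,p+1\}$ are $0$ or $1$, and this block is a projection of rank one. Rotating the block keeps $P$ in $\CC$. Thus $\CC$ is a finite union of disjoint circles.

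\begin{lemma}[A fixed function with plateaus]\label{lem:plateau}
For every fixed neighborhood $\K'$ of $\CC$, there are a fixed representable function $G_0$, a neighborhood $\K_0$ of $\CC$, and a constant $\eta>0$ such that:
\begin{enumerate}
\item[(a)] At each point of $\Gr$, $\grad G_0$ is a nonnegative combination of the $\grad s_i$.
\item[(b)] $\grad G_0=0$ on $\K_0$.
\item[(c)] $\|\grad G_0\|\ge3\eta$ outside $\K'$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is a rational $r\in(0,1/12)$ such that every $P\notin\K'$ has a relevant index $i$ with $\dist(s_i(P),\Z)\ge2r$. Otherwise, counterexamples with $r\to0$ would have a limit point. An index that is relevant at the limit is eventually relevant along the subsequence. So the limit would lie in $\CC$, which is impossible.

Let $\varphi$ be the piecewise linear function on $[0,k]$ with $\varphi(0)=0$, slope $0$ within $r$ of the integers, and slope $1$ elsewhere. Let $o$ equal $-1$ within $1/3$ of the even integers, equal $k+1$ within $1/3$ of the odd integers, and be linear in between. Implement each with one gate per breakpoint. Consider the circuit
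\[
\sum_i\varphi(s_i)\quad\text{(even case)},\qquad
\sum_{i\text{ even}}\varphi(s_i)+\beta\sum_{\substack{i\text{ even},\ j\text{ odd}\\ i<j}}\min\{o(s_i),\varphi(s_j)\}\quad\text{(odd case)},
\]
where $\beta>0$ is a small constant. For a small constant $\tau$, every $\tau$-gradient has the form $\sum_i\alpha_i\Pi_i$, and the coefficients satisfy the following.
\begin{itemize}
\item All $\alpha_i$ are nonnegative. Indeed, the only negative contributions come from the slopes of $o$. They have size $O(\beta)$, and they occur only for even $i$ at which $\varphi(s_i)$ has slope $1$.
\item If $i$ is relevant and $\dist(s_i,\Z)\ge2r$, then $\alpha_i\ge\beta$. In the odd case with $i$ odd, this holds because one of the minima selects $\varphi(s_i)$.
\item Near $\CC$, all $\alpha_i$ vanish. There every $s_i$ is close to an integer, except for $s_p$ in the odd case. Every minimum that contains $\varphi(s_p)$ selects its other argument, which is $-1$.
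\end{itemize}
Let $G_0$ be the function of Lemma \ref{lem:qp} for this circuit, scaled as in Lemma \ref{lem:net}. Then (a) and (b) hold. By \eqref{eq:pos}, $\|\sum_j\alpha_j\grad s_j\|\ge\alpha_i\|\grad s_i\|$. Since $\|\grad s_i\|$ is bounded below on the compact set $\{\dist(s_i,\Z)\ge2r\}$, (c) follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $d>k\ge5$. Then $\PRW(d,k)$ is PLS-complete if $k(d-k)$ is odd, and CLS-complete if $k(d-k)$ is even.
\end{theorem}
\begin{proof}
Membership follows from Lemma \ref{lem:member} and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. We reduce from \KKT{} in the even case and from \Iter{} in the odd case.

\emph{Step 1: coordinates.} Take a component of $\CC$ and a coordinate projection $P_J$ in it, where $J\subset\{1,\dots,d\}$. In the odd case, choose it with $p\in J$ and $p+1\notin J$. The entries $z_{ia}=P_{ia}$, for $i\in J$ and $a\notin J$, form a chart $z\mapsto P(z)$ near $P_J$. In the even case we use this chart.

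In the odd case, set $z_{p,p+1}=0$, and let $R_\theta$ rotate the block $\{p,p+1\}$ by $\theta$ half-turns. Then $(\theta,z)\mapsto R_\theta P(z)R_\theta^\top$, for $\theta\in[0,1]$, parametrizes a tubular neighborhood of the circle. The ends $\theta=0$ and $\theta=1$ are identified after changing the signs of some of the $z_{ia}$.

Let $\Lambda=\sum_i\Pi_i$, omitting $i=p$ in the odd case, so that $\Lambda$ commutes with $R_\theta$. In both cases,
\[
\ip{\Lambda}{P}=\ip{\Lambda}{P_J}+\sum_{i,a}(\Lambda_{aa}-\Lambda_{ii})z_{ia}^2+O(\|z\|^4),
\]
and the coefficient of every coordinate in use is nonzero. Put
\[
F_0=\sum_{i,a}\operatorname{sign}(\Lambda_{aa}-\Lambda_{ii})\,z_{ia}^2,\qquad X=\grad\ip{\Lambda}{\cdot}.
\]
The coordinate directions are orthogonal at $z=0$. Hence $\ip{\grad F_0}{X}\ge c_1\|z\|^2$ near the component, for a constant $c_1>0$.

Fix a compact neighborhood $\K$ of $\CC$ on which these coordinates and this inequality are valid for every component. Let $A_0$ have rows $(1,i,i^2)$, for $i=1,\dots,d$. The range of each $P\in\CC$ contains at least $k-1\ge3$ coordinate vectors, so $PA_0$ has rank $3$. After shrinking, $\K$ is therefore transversal. Fix a compact neighborhood $\K'$ of $\CC$ in the interior of $\K$, and take $G_0$, $\K_0$ and $\eta$ from Lemma \ref{lem:plateau}. Nothing so far depends on the input.

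\emph{Step 2: inserting the hard function.} In the even case there are at least three coordinates. So two of them, say $z_1$ and $z_2$, have the same sign $\varsigma$ in $F_0$. With $H$ from Lemma \ref{lem:plane}, put
\[
F=F_0+\varsigma\big(\rho^2H(z_1/\rho,z_2/\rho)-z_1^2-z_2^2\big).
\]
In the odd case, take any coordinate $z_1$ and let $\varsigma$ be its sign. With $H$ from Lemma \ref{lem:cyl}, put
\[
F=F_0+\varsigma\big(\rho^2H(T\theta,z_1/\rho)-z_1^2\big).
\]
By Lemma \ref{lem:cyl}(a), $F$ is $C^1$ across the identified ends, whether or not $z_1$ changes sign.

Define $F$ in this way near every component, and extend it to an efficient function on $\Gr$ with a fixed cutoff that equals $1$ on $\K$. On $\K$, the gradient of $F-F_0$ is at most $\rho$ times a computable number. Choose a computable $\rho\in(0,1)$ so small that
\begin{equation}\label{eq:outward}
\ip{\grad F}{X}\ge c_2\quad\text{on }\K\setminus\K_0,
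\end{equation}
where $c_2>0$ is a constant.

\emph{Step 3: the instance.} Let $\epsilon>0$ be a small computable number. Lemmas \ref{lem:circuit} and \ref{lem:qp} give $G_1$ with $\|\grad G_1-\grad F\|\le\epsilon$ on $\Gr$. By Lemma \ref{lem:net}, we can choose a computable $\lambda>0$ such that $\lambda G_1$ is representable, $\lambda\|\grad G_1\|\le\eta$ and $\lambda\epsilon<\eta$. Apply Lemma \ref{lem:transfer} to $G=G_0+\lambda G_1$ with accuracy $\lambda\epsilon$. The reduction outputs the resulting instance and tolerance $\delta$.

\emph{Step 4: recovering a solution.} Let $P$ be $\delta$-stationary. By Lemma \ref{lem:transfer}(c), $\|\grad G(P)\|<2\eta$. Hence $\|\grad G_0(P)\|<3\eta$, and so $P\in\K'$. Lemma \ref{lem:transfer}(b) then gives
\[
\|\lambda^{-1}\grad G_0(P)+\grad F(P)\|\le2\epsilon .
\]
By Lemma \ref{lem:plateau}(a) and \eqref{eq:pos}, $\ip{\grad G_0}{X}\ge0$. For small $\epsilon$, \eqref{eq:outward} therefore forces $P\in\K_0$. There $\grad G_0=0$, so $\|\grad F(P)\|\le2\epsilon$.

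In our coordinates, $F$ equals $\varsigma\rho^2H$ plus a function of the remaining coordinates. So $\|\nabla H\|=O(\epsilon/\rho^2)$ at the point corresponding to $P$, and this point can be computed from $P$ to polynomially many bits. If $\epsilon$ was chosen small enough, Lemma \ref{lem:plane} or Lemma \ref{lem:cyl} yields a solution of the original instance.
\end{proof}

\begin{remark}
The RBCD bound in \cite{HML} is polynomial in $1/\epsilon$ and in $\max_{i,j}\|x_i-y_j\|^2$. After rescaling, the latter is at most $1$ in our instances. Theorem \ref{thm:main} thus shows that no method, including higher-order methods and methods that solve the inner problem exactly, can run in time polynomial in the input length and $\log(1/\epsilon)$, unless all of CLS can be solved in polynomial time. Both sides of the dichotomy occur among the dimensions of the Gaussian experiments in \cite{HML}, where $k=5$. The problem is PLS-complete for $d=20$ and CLS-complete for $d=25$.
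\end{remark}

\section{Global Values and Ascent Methods}\label{sec:var}

The assumption $k\ge5$ was needed to exclude stationary points at projections under which some drawings degenerate. By Lemma \ref{lem:draw}(a), degeneration can only lower the objective. Problems that ask for a high objective value are therefore hard as soon as $k\ge3$, and the parity plays no role.

\begin{theorem}\label{thm:variant}
Fix $d>k\ge3$, and let the points, the weights and $\epsilon$ be given in binary.
\begin{enumerate}
\item[(a)] Computing $\mathcal P_k^2(\mu,\nu)$ to additive error $\epsilon$ is NP-hard.
\item[(b)] Given also a rational $U_0\in\St(d,k)$, finding an $\epsilon$-stationary pair $(\pi,U)$ with $f(UU^\top)\ge f(U_0U_0^\top)-\epsilon$ is PLS-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\K'\subset\K$ be closed balls of different radii around $\Pi_k$, so small that $\K$ is transversal.

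(a) On $\K$, the entry $P_{1d}$ takes every value in some fixed rational interval $[0,a]$. Given a Boolean formula with $b$ variables, divide this interval into $2^b$ equal pieces, one for each assignment. Let $\beta$ be a $C^1$ piecewise polynomial bump of height $1$ on each piece whose assignment satisfies the formula, and zero elsewhere. Then $F(P)=\beta(P_{1d})$ is efficient. Apply Theorem \ref{thm:univ} with accuracy $1/4$. We get $\mathcal P_k^2\ge c+3\lambda/4$ if the formula is satisfiable, and $\mathcal P_k^2\le c+\lambda/4$ otherwise.

(b) For membership, add $U_0$ to the local search in Lemma \ref{lem:member}, and make it the neighbor of every state with a smaller value of $f_\epsilon$.

For hardness, fix a tube around a circle in $\K'$, with efficiently computable coordinates $(\theta,z_1,z')$, where $\theta\in\R/\Z$ and $\|(z_1,z')\|\le1$. With $H$ from Lemma \ref{lem:cyl}, let
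\[
F=-H(T\theta,z_1/\rho)-\|z'\|^2/\rho^2
\]
on the tube of radius $1/2$. Let $F=-2$ outside the tube of radius $1$, and join the two formulas with a fixed cutoff. By Lemma \ref{lem:cyl}(b), a small computable $\rho$ ensures that $F\le-2$ outside the tube of radius $1/2$. Since $F=0$ at the origin of the coordinates, we can compute a rational $U_0$ with $U_0U_0^\top\in\K$ and $F(U_0U_0^\top)\ge-1$.

Apply Theorem \ref{thm:univ} with a small computable accuracy $\epsilon'$, and use its $\delta$ as the tolerance. Any solution $P$ has $F(P)\ge-1-3\epsilon'>-2$. It therefore lies in the tube of radius $1/2$, and so $\|\grad F(P)\|\le\epsilon'$. Lemma \ref{lem:cyl}(c) then yields a solution of \Iter.
\end{proof}

\section{Conclusion}\label{sec:con}

We have determined the complexity of finding a stationary point of the PRW problem for all fixed $d>k\ge5$. The problem is PLS-complete when the Euler characteristic of the Grassmannian vanishes, and CLS-complete otherwise. The source of the hardness is that a transportation problem with polynomially many weighted atoms can carry out an arbitrary polynomial-time computation on the projection.

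Our reductions use exponentially small tolerances and weights with polynomially many bits. They do not cover uniform weights, and they do not determine the best exponent of $1/\epsilon$. We have not proved the dichotomy for $k\le4$. For $k=1$ and fixed $d$, the objective has only polynomially many pieces, so no universality theorem of this kind can hold. The classification for $k\in\{2,3,4\}$ remains open.

\end{document}
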